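# Generic Identification of Hidden Heterogeneity in Survival Analysis with Analytic Controlled Latent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learned about individual intensities when each individual contributes at most one event and differs from the others in unobserved ways. Every individual has its own controlled differential equation and readout, drawn from an unknown distribution. These are assumed analytic, uniformly bounded near the initial state, and of bounded latent dimension. Covariates are exogenous, continuously observed and sufficiently variable.

Under a rank condition, we prove that the data determine the whole distribution of individual intensities, jointly over all covariate histories. The condition is generic if there are at least two covariates or if the latent state is scalar. No proportionality is assumed, and the heterogeneity may be infinite-dimensional. When the individual dynamics also depend analytically on time, an analogous condition identifies the distribution of individual covariate effects. For random piecewise linear covariates and a margin in the rank condition, the minimax Wasserstein rate for the law of the truncated signature coefficients is $\log\log n/\log n$. The main tool is a central polynomial of matrix algebra, which turns population averages into moments of individual quantities.

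## 1. Introduction

Survival models are used to say how the risk of one patient, machine or customer responds to its history. The data, however, describe a population. Individuals at high risk leave first, so the observed hazard mixes individual dynamics with the changing composition of the survivors (Vaupel et al., 1979; Aalen et al., 2008). Separating the two is the classical problem of state dependence versus heterogeneity.

Bleistein et al. (2024) model individual-specific intensities through a controlled differential equation (CDE),
$$\lambda(t)=\exp\big(z(t)+\beta^\top\mathbf W\big),\qquad dz(t)=\mathbf G(z(t))^\top dx(t),$$
where the path $x$ includes a time channel. They prove a risk bound for a signature estimator, CoxSig. The field $\mathbf G$ is common to all individuals and the static features $\mathbf W$ are observed.

**Learning under hidden heterogeneity.** Without these two assumptions, even a perfect fit may describe no individual. Take individual hazards $\theta e^{x(t)}$, with a scalar covariate and a gamma frailty $\theta$ of mean one and variance $v$. The population hazard solves $d\log\bar\lambda=dx-v\bar\lambda\,dt$. This is exactly a scalar CDE with memory, although no individual has any memory. We want to know whether such confusion is the rule or the exception.

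**From frailty models to ensembles of systems.** For single events, the classical identification theorems concern a scalar multiplicative frailty in a proportional hazards model (Elbers & Ridder, 1982; Heckman & Singer, 1984). Time-varying covariates relax their assumptions (Honoré, 1990; Heckman & Taber, 1994). The closest results are those of Brinch (2007) and Ruf & Wolter (2020), who remove proportionality between time and covariates but keep a scalar multiplicative frailty. Abbring (2012) treats a scalar random threshold, and Evdokimov (2011) obtains nonseparable heterogeneity from repeated spells. Liu (2026) describes the identified sets that remain under weak restrictions.

In control theory, a single minimal analytic system is determined by its input-output map (Sussmann, 1977). Ensemble observability recovers populations of states for linear or specially structured dynamics (Zeng et al., 2016; Chen, 2019, 2020). From this literature we take the strategy of differentiating in switching times and then applying the Stone–Weierstrass theorem. To our knowledge, no earlier result identifies a nonparametric distribution of unknown latent dynamics from single events.

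**Reading moments from population survival.** The population survival function reveals the mean of $(A_{a_1}\cdots A_{a_k}1)(0)$, where the $A_a$ are first-order differential operators attached to each individual. Means alone do not determine a distribution. We construct noncommutative polynomials in the $A_a$ that act as *multiplication by a function*, whatever the individual. Composing them multiplies the functions, so all their joint moments are observable. Cramer's rule then expresses the individual hazard through these functions.

The construction uses the central polynomial of Regev and Formanek (Formanek, 1987). The weight count behind it adapts an argument from the theory of identities of vector fields (Razmyslov, 1994; Dzhumadil'daev, 2004).

**Contributions.** All results assume bounded analytic heterogeneity and exogenous, sufficiently variable covariates (Assumptions 1 and 2).

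- We identify the distribution of individual intensities under a rank condition, which we call regularity (Theorem 3.1).
- With individual baselines and hidden analytic inputs, regularity identifies the distribution of individual effects (Theorem 3.2).
- Regularity is generic with at least two covariates or with a scalar state (Theorem 3.3). For scalar states, apart from trivial degeneracies, it can fail only in three explicit families (Theorem 3.4).
- For a piecewise linear random design and a margin condition, we determine the minimax rate (Theorem 3.5).

**Summary.** Section 2 sets up the model and Section 3 states the guarantees. Section 4 gives examples and counterexamples. Proofs are in the appendix.

## 2. Modelling Heterogeneous Populations with Controlled Latent States

### 2.1 Modelling Individual Intensities

Fix $m\ge1$ and $L,\tau>0$. Let $\mathcal X$ be the set of $L$-Lipschitz paths $x:[0,\tau]\to\mathbb R^m$ with $x(0)=0$. It is compact for the uniform norm. We add the time channel $x^0(t)=t$ and treat vector fields as derivations.

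A *type* $\omega$ of dimension $p$ consists of real-analytic vector fields $V_0,\dots,V_m$ and a real-analytic readout $h>0$ on a connected open set $\mathcal O\subset\mathbb R^p$ containing $0$. We require that, for every $x\in\mathcal X$, the equation
$$dz(t)=\sum_{a=0}^mV_a(z(t))\,dx^a(t),\qquad z(0)=0,$$
has a solution in $\mathcal O$ on $[0,\tau]$. The individual intensity and survival function are
$$\lambda_\omega(x,t)=h(z(t)),\qquad S_\omega(x,t)=\exp\Big(-\int_0^t\lambda_\omega(x,s)\,ds\Big).$$

Starting at $0$ is only a choice of coordinates. The model of Bleistein et al. with analytic $\mathbf G$ is the case $p=1$, $h(z)=\exp(z+\beta^\top\mathbf W)$. Neural CDEs (Kidger et al., 2020) with tanh activations give types of any dimension.

A *population* is a random type, meaning that its dimension and its Taylor coefficients at $0$ are random variables. The fields and the readout may all vary between individuals.

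**Assumption 1.** There are constants $r,M>0$ such that, almost surely, $(-r,r)^p\subset\mathcal O$, and $\log h$ and the components of the $V_a$ extend holomorphically to the polydisc of radius $r$, with modulus at most $M$.

### 2.2 The Data

Each individual has an unobserved type $\omega$, a path $x\in\mathcal X$, and an event time $T$ with $\mathbb P(T>t\mid\omega,x)=S_\omega(x,t)$. The censoring time $T_c\in(0,\tau]$ is independent of $(\omega,x,T)$. We observe $n$ independent copies of
$$\big(T\wedge T_c,\ \mathbf 1_{T\le T_c},\ x|_{[0,T\wedge T_c]}\big).$$

**Assumption 2.** The path $x$ is independent of $\omega$, and the support of its law has nonempty interior in $\mathcal X$.

We write $\bar S=\mathbb E S_\omega$ for the population survival function.

### 2.3 Linearizing in the Signature Space

For a word $w=a_1\cdots a_k$ in $\{0,\dots,m\}$, put $V_w=V_{a_1}\cdots V_{a_k}$ and
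$$\alpha_w(\omega)=(V_w\log h)(0).$$
These are the coefficients of the Chen–Fliess expansion $\sum_w\alpha_w\,\mathrm{Sig}^w(x_{[0,t]})$ of $\log\lambda_\omega$ (Fliess, 1981). Thus $\alpha_N(\omega)=(\alpha_w)_{|w|\le N}$ is the individual's own CoxSig parameter. The full sequence $\alpha(\omega)$ determines $\lambda_\omega$ even when the expansion diverges (Lemma A.1).

The survival function is governed by the operators
$$A_0=V_0-h,\qquad A_j=V_j\quad(1\le j\le m).$$
Let $b$ be a real polynomial in noncommuting letters $e_0,\dots,e_m$. Write $b_\omega$ for the operator obtained by substituting $A_a$ for $e_a$, and set
$$\bar c(b)=\mathbb E\,(b_\omega1)(0).$$
We identify a word with the corresponding monomial. The law of the data determines $\bar c$ (Lemma A.3).

### 2.4 Multipliers and Regular Types

**Definition 2.1.** A polynomial $b$ is a *multiplier* in dimension $p$ if $b_\omega$ is multiplication by a function for all smooth $V_0,\dots,V_m,h$ on any open subset of $\mathbb R^p$. We denote that function by $b_\omega$ as well.

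Multipliers form an algebra. If $b$ is a multiplier, so is $[e_a,b]$, and its value is $V_ab_\omega$.

**Definition 2.2.** Let $b_1,\dots,b_p$ be multipliers in dimension $p$, and let $u_1,\dots,u_p$ be Lie polynomials in the covariate letters $e_1,\dots,e_m$. The multiplier
$$\Delta=\det\big([u_i,b_j]\big)_{i,j\le p},$$
expanded in any fixed order, is a *certificate*. A type of dimension $p$ is *regular* if $\Delta_\omega(0)\ne0$ for some certificate in dimension $p$.

Regularity is a pair of rank conditions at the initial state. The covariate fields and their brackets must span $\mathbb R^p$, and the multipliers must provide local coordinates.

## 3. Theoretical Guarantees

### 3.1 The Identification Problem

**Theorem 3.1 (Individual intensities).** Consider two populations of types of dimension at most $p$. Suppose that both satisfy Assumptions 1 and 2 and generate the same law of the data.

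1. For every Borel set $B$, the probability
$$\mathbb P\big(\omega\text{ has dimension }p\text{ and is regular},\ \alpha(\omega)\in B\big)$$
is the same in both populations.
2. If the first population is almost surely regular of dimension $p$, then so is the second, and the process $(\lambda_\omega(x,t))_{x\in\mathcal X,\,t\le\tau}$ has the same law in both.
3. This equality of laws also holds if the dimension varies between individuals and both populations are almost surely regular.

The identified law is joint over covariate histories, although each individual experiences only one. For example, the data determine the fraction of individuals whose risk is lower under one history than under another. Part 2 assumes no regularity of the competing population. In particular, if a regular scalar CDE fits the population exactly, no population of scalar CDEs satisfying our assumptions can fit it with genuinely different individual intensities.

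We next allow individual baselines and unobserved inputs. A *time-dependent type* of dimension $p$ is a type on $\mathbb R^{1+p}$, with coordinates $(t,z)$, such that $V_0-\partial_t,V_1,\dots,V_m$ differentiate only in $z$. All coefficients, and $h$, may depend on $t$. Multipliers are now defined by testing on smooth systems of this form. Certificates remain $p\times p$ determinants.

**Theorem 3.2 (Individual effects).** Consider two populations of time-dependent types of dimension $p$ that satisfy Assumptions 1 and 2 and generate the same law of the data. If the first is almost surely regular, then so is the second, and
$$\big(\lambda_\omega(x,t)-\lambda_\omega(x',t)\big)_{x,x'\in\mathcal X,\ t\le\tau}$$
has the same law in both.

Section 4 shows that differences cannot be replaced by levels here.

### 3.2 Which Types Are Regular

**Theorem 3.3 (Genericity).** Suppose that $m\ge2$ or $p=1$. There are a certificate $\Delta$ and an integer $k_0$ such that $\Delta_\omega(0)$ is a nonzero polynomial in the Taylor coefficients of $(V_0,\dots,V_m,h)$ at $0$ of order at most $k_0$. Moreover:

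1. A population in which these coefficients have a joint Lebesgue density is almost surely regular.
2. For neural CDEs with affine $\log h$ and one hidden tanh layer of width at least $\binom{p+k_0}{p}$, Lebesgue-almost every choice of weights is regular.

If $m\ge2$, the existence of $\Delta$ and part 1 also hold for time-dependent types.

Theorem 3.1 therefore applies when every individual has its own such network, with weights drawn from an unknown, compactly supported density.

**Theorem 3.4 (Scalar latent states).** Let $\omega$ be a type of dimension one. Suppose that $h$ is nonconstant and $V_j(0)\ne0$ for some $j\ge1$. Then $\omega$ is regular unless it belongs to one of the following families.

- **(I)** There are a vector field $V$ and constants $\beta_j,a,b$ such that $V_j=\beta_jV$ for $j\ge1$ and $V_0=(a+bh)V$.
- **(II)** In a suitable coordinate $y$ on some subinterval, $V_1,\dots,V_m$ are affine, $V_0=f(y)\partial_y$, and $h+f'$ is constant.
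- **(III)** The Lie algebra generated by $1,A_0,\dots,A_m$ has dimension at most four.

Under these hypotheses, it therefore suffices that the covariate fields generate a Lie algebra of dimension at least four. In the gamma frailty example, both the individual model and the population model lie in (I).

### 3.3 A Risk Bound

For estimation, take $T_c=\tau$ and let $x$ be piecewise linear. Its successive segments have independent standard exponential durations, and independent slopes uniform on the ball of radius $L$.

Fix $p,r,M$, a certificate $\Delta$ and $\delta>0$. Let $\mathcal P$ be the class of populations of dimension $p$, independent of $x$, that satisfy Assumption 1 and $|\Delta_\omega(0)|\ge\delta$ almost surely. Let $\mu_N$ be the law of $\alpha_N(\omega)$, and let $\mathcal W_1$ be the Wasserstein distance.

**Theorem 3.5 (Minimax rate).** Suppose that some type satisfies Assumption 1 with $\sup|\log h|<M$ on the polydisc, and has $|\Delta_\omega(0)|>\delta$. For every $N\ge0$, there are constants $c,C>0$ such that, for all large $n$,
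$$c\,\frac{\log\log n}{\log n}\ \le\ \inf_{\hat\mu}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal W_1(\hat\mu,\mu_N)\ \le\ C\,\frac{\log\log n}{\log n}.$$

Three comments help interpret this rate.

1. The lower bound holds for every exogenous covariate law. It already holds when the only unknown is the law of a scalar frailty multiplying a known hazard. Heterogeneity in the entire dynamics thus costs nothing more in the order of the rate.
2. Each fixed coefficient $\bar c(w)$ is estimated at rate $n^{-1/2}$, up to a power of $\log n$ (Lemma B.4).
3. The same almost parametric rate follows for $\mathbb E[\Delta^2]\,\mathbb E[\Delta^2h^2]-(\mathbb E[\Delta^2h])^2$, with all functions evaluated at $0$. On $\mathcal P$, this quantity vanishes exactly when the initial intensity is almost surely constant.

## 4. Examples and Counterexamples

**Fading exposure.** Let $m=p=1$, $dz=-\gamma z\,dt+\beta\,dx$ and $h=\theta e^z$. This is a Cox model with an exponentially weighted history. Apply Lemma B.3 to
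$$\big(A_1,\ A_0,\ [A_1,[A_1,A_0]]\big)=\big(\beta\partial,\ -\gamma z\partial-h,\ -\beta^2h\big).$$
Here $P=-P^*=\beta^3\gamma h$, so some multiplier $b$ has value $\beta^6\gamma^2h^2$. The certificate $[e_1,b]$ has value $2\beta^7\gamma^2h^2$. The type is regular whenever $\beta\gamma\ne0$.

**Some restriction is necessary.** A mixture of two types of dimension $p$ has the same survival function as one type of dimension $2p+1$. Its state consists of both latent states and the log-odds $q$ of the first type among survivors. We have $dq=(h_2-h_1)\,dt$, and the readout is $(e^qh_1+h_2)/(1+e^q)$. This type is not regular, because the covariate fields do not move $q$.

**Families (I) and (II).** Let $dz=f(z)\,dt+dx$, with $f=\tanh$ and $z(0)=y$. Let $S_y$ and $S_y^*$ be the survival functions for the readouts $3+f$ and $3+f-f'$. The first type is in (I). The second is in (II), using the coordinate $e^{-z}$. We have
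$$S_y=e^{-3t-z(t)+y+x(t)},\qquad S_y^*=S_y\,\partial_yz(t).$$
Hence $\partial_y(e^{-y}S_y)=-e^{-y}S_y^*$, and
$$S_0=e^{-1}S_1+\int_0^1e^{-y}S_y^*\,dy.$$
The weights sum to one. A homogeneous population is therefore indistinguishable, under every covariate path, from a heterogeneous population satisfying Assumption 1.

**Family (III).** Let $dz=-z(1-z)\,dt+\beta\,dx$ and $h=1+z$, with $z(0)\in[1/3,2/3]$ and $\beta\neq0$ small. The operators lie in the Lie algebra spanned by $1,\partial,z\partial,z^2\partial-z$. The pair $(S,Sz)$ solves the linear system
$$dS=-(S+Sz)\,dt,\qquad d(Sz)=-2Sz\,dt+\beta S\,dx.$$
Thus $S$ is affine in $z(0)$, and only the mean of $z(0)$ is identified.

**Individual baselines.** Take a time-dependent type with $h$ bounded away from zero. Add $-\varepsilon\xi/(1+\varepsilon\xi t)$ to $h$, where $\xi$ is a fair sign and $\varepsilon$ is small. This multiplies $S_\omega$ by $1+\varepsilon\xi t$ and leaves $\bar S$ unchanged. It conjugates all the $A_a$ by a function of time, so it preserves regularity. Levels are therefore not identified in Theorem 3.2.

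## 5. Conclusion

For regular analytic latent dynamics and sufficiently variable exogenous covariates, one event per individual is enough to separate state dependence from bounded hidden heterogeneity. The familiar confusion between the two belongs to a nongeneric set of systems whenever there are at least two covariates or the state is scalar.

**Limitations.** We identify the distribution of individual intensities, not the type of a given individual. The results do not cover endogenous covariates, covariates seen only on a fixed grid, unbounded frailties, or hidden Brownian noise. The memoryless Cox model is not regular, so our theorems complement the classical ones rather than contain them. The multipliers have high degree, and we make no claim that the estimator is practical.

# Supplementary Material

## A. Supplementary Mathematical Elements

### A.1 From Coefficients to Intensities

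We use two classical facts.

- The solution of a CDE depends continuously on $x\in\mathcal X$ in the uniform norm (Friz & Victoir, 2010, Chapter 3, after cutting off the fields away from the trajectory).
- If $F(\sigma)=\sum_kF_k\sigma^k$ continues holomorphically to a neighbourhood of $[0,1]$, then $F(1)=\lim_{\varepsilon\downarrow0}\sum_kF_k/\Gamma(1+\varepsilon k)$. This is Mittag-Leffler summation (Hardy, 1949, Theorem 32).

**Lemma A.1.** For fixed $(x,t)$, the value $\lambda_\omega(x,t)$ is a Borel function of $\alpha(\omega)$. The difference $\lambda_\omega(x,t)-\lambda_\omega(0,t)$ is a Borel function of the numbers $(V_wh)(0)$, where $w$ ranges over words containing a nonzero letter. These functions are the same for all types.

*Proof.* Let $x$ be piecewise linear on $[0,t]$. Multiply every segment duration by $\sigma$, keep the slopes, and let $z_\sigma$ be the final state. It is defined for $\sigma\in[0,1]$. As a composition of analytic flows, it is analytic in a neighbourhood of that interval.

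The $k$th Taylor coefficient of $\log h(z_\sigma)$ is $\sum_{|w|=k}\alpha_w\mathrm{Sig}^w(x_{[0,t]})$. That of $h(z_\sigma)-\lambda_\omega(0,\sigma t)$ is
$$\sum_{|w|=k,\ w\ne0\cdots0}(V_wh)(0)\,\mathrm{Sig}^w(x_{[0,t]}).$$
Apply Mittag-Leffler summation. For general $x$, pass to the limit along piecewise linear interpolations. ∎

### A.2 What the Data Reveal

Put $\rho=\min\{1,\tau,r/(2M(1+mL))\}$. Consider a path with $K$ segments, of durations $s_k$ and slopes $v_k$, where $|v_k|\le L$. Set $v_k^0=1$. Let $H(s,v)$ be the value of $\bar S$ at the end of this path.

**Lemma A.2.** Under Assumption 1, $H(\cdot,v)$ extends holomorphically to $\{\max_k|s_k|<\rho/K\}$, where $|H|\le\exp(e^M)$. Moreover,
$$\partial_{s_1}\cdots\partial_{s_K}H(0,v)=\sum_{a_1,\dots,a_K}v_1^{a_1}\cdots v_K^{a_K}\,\bar c(a_1\cdots a_K).\tag{1}$$

*Proof.* The components of $\sum_av^aV_a$ are bounded by $M(1+mL)$ on the polydisc. Complex flows of total duration at most $\rho$ therefore stay within radius $r/2$, where $|h|\le e^M$. This gives the extension and the bound for each type, and hence for the expectation.

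Let $\Phi^v$ be the flow of $\sum_av^aV_a$, and define
$$(Q^v_s\varphi)(z)=\exp\Big(-\int_0^sh(\Phi^v_tz)\,dt\Big)\varphi(\Phi^v_sz).$$
The individual survival probability is $(Q^{v_1}_{s_1}\cdots Q^{v_K}_{s_K}1)(0)$, and $\partial_sQ_s^v|_{s=0}=\sum_av^aA_a$. Cauchy's estimates justify differentiation under the expectation. ∎

**Lemma A.3.** Under Assumptions 1 and 2, the law of the data determines $\bar c$.

*Proof.* Choose $0<\varepsilon\le\rho$ so that $\mathbb P(T_c>\varepsilon)>0$ and the support of $x$ contains the closed ball of radius $2L\varepsilon$ around some $x^*$. Any $L$-Lipschitz path on $[0,\varepsilon]$ starting at $0$, continued with the increments of $x^*$, belongs to this ball.

The law of the data determines the measures
$$\nu_0(B)=\mathbb E\int_0^\varepsilon\mathbf 1_B(t,x_{\cdot\wedge t})\mathbf 1_{T\wedge T_c\ge t}\,dt,\qquad \nu_1(B)=\mathbb P\big((T,x_{\cdot\wedge T})\in B,\ T\le T_c\wedge\varepsilon\big).$$
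By independence, $d\nu_1/d\nu_0=-\partial_t\log\bar S$. This function is continuous for $t\le\varepsilon$ by dominated convergence. The support of $\nu_0$ contains every $(t,x_{\cdot\wedge t})$ with $t\le\varepsilon$ and $x\in\mathcal X$.

Thus $\bar S$ is determined on $\mathcal X\times[0,\varepsilon]$. This determines the left side of (1), and hence the coefficients of the polynomial in $v$ on its right side. ∎

### A.3 The Regev–Formanek Polynomial

With all products taken in increasing order, define
$$F_k(X;Y)=\sum_{\sigma,\pi\in\mathfrak S_{k^2}}\operatorname{sgn}(\sigma\pi)\prod_{j=1}^k\Bigg(\prod_{i=(j-1)^2+1}^{j^2}X_{\sigma(i)}\prod_{i=(j-1)^2+1}^{j^2}Y_{\pi(i)}\Bigg).$$
It is multilinear, and alternating in each of its two blocks of $k^2$ variables.

**Theorem A.4** (Formanek, 1987; see also Procesi, 2020). On real $k\times k$ matrices, $F_k$ takes scalar values and is not identically zero.

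By alternation, its value is nonzero whenever both blocks are bases of the matrix algebra.

## B. Proofs

### B.1 Constructing Multipliers

**Lemma B.1.** If the arguments of $F_{p+1}$ are smooth differential operators of order at most one in $p$ variables, its value is multiplication by a function.

*Proof.* Call the resulting operator $F$. It suffices to show that $(F\varphi)(z)=0$ whenever $\varphi(z)=0$, since then $F\varphi=\varphi\,F1$. Translate $z$ to $0$.

The number $(F\varphi)(0)$ depends on finitely many Taylor coefficients. By multilinearity, we may assume that $\varphi$ is a monomial of positive degree and that each argument is $z^\gamma\partial_i$ or $z^\gamma$. Give these operators the weights $|\gamma|-1$ and $|\gamma|$. Each changes polynomial degree by its weight.

By alternation, we may assume that the $(p+1)^2$ operators in each block are distinct. There are $p$ operators of weight $-1$ and $p^2+1$ of weight $0$. Each block therefore contains at least
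$$(p+1)^2-p-(p^2+1)=p$$
operators of positive weight, so its total weight is nonnegative. Hence $F\varphi$ is zero or homogeneous of positive degree, and it vanishes at $0$. ∎

Lie polynomials in the $A_a$ have order at most one. Substituting Lie polynomials or constants into $F_{p+1}$ thus produces multipliers. The next lemma recovers the readout from multipliers.

**Lemma B.2.** For every certificate $\Delta$ and word $w$, there is a multiplier $b^w$ such that, for every system of dimension $p$,
$$b^w_\omega=\Delta_\omega^{|w|+1}\,V_wh.$$

*Proof.* Write $U_i=(u_i)_\omega$ and $\phi_j=(b_j)_\omega$. The $U_i$ are vector fields, because $u_i$ contains only covariate letters. With $\Omega=d\phi_1\wedge\dots\wedge d\phi_p$, we have $\Delta_\omega=\Omega(U_1,\dots,U_p)$. For any vector field $X$,
$$\Delta_\omega X=\sum_{i=1}^p\Omega(U_1,\dots,U_{i-1},X,U_{i+1},\dots,U_p)\,U_i.\tag{2}$$
Indeed, the difference of the two sides is multilinear and alternating in $p+1$ vectors of $\mathbb R^p$. In particular, (2) holds even where $\Delta_\omega$ vanishes.

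Take $X=V_0$. Since $V_0\phi_j=[e_0,b_j]_\omega$, the coefficient of $U_i$ in (2) is the value of a multiplier $\Delta_i$. Define
$$b^\varnothing=\sum_i\Delta_iu_i-\Delta e_0.$$
Its value is $\Delta_\omega V_0-\Delta_\omega(V_0-h)=\Delta_\omega h$ for every system, so it is a multiplier.

Finally, if a multiplier $b$ has value $\Delta_\omega^k\varphi$, the Leibniz rule gives
$$\big(\Delta[e_a,b]-k[e_a,\Delta]\,b\big)_\omega=\Delta_\omega^{k+1}V_a\varphi.\tag{3}$$
Induction on $|w|$ completes the proof. ∎

### B.2 Proof of Theorem 3.1

Regard a type of dimension less than $p$ as a system on $\mathbb R^p$ by adding idle coordinates. This preserves its coefficients, and all certificates in dimension $p$ vanish on it.

Choose a countable linear basis $(b_k)$ of the multipliers in dimension $p$. Set $Y_k(\omega)=(b_k)_\omega(0)$. Each $Y_k$ is bounded, by Assumption 1 and Cauchy's estimates. Since composing multiplication operators multiplies their functions,
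$$\mathbb E\,[Y_{k_1}\cdots Y_{k_j}]=\bar c(b_{k_1}\cdots b_{k_j}).\tag{4}$$
By Lemma A.3, all mixed moments agree in the two populations. By the Stone–Weierstrass theorem, $Y=(Y_k)$ has the same law in both.

The value of a certificate is multilinear in its Lie polynomials and multipliers. Hence a countable list of certificates suffices to test regularity. The value at $0$ of any multiplier is a finite linear combination of the $Y_k$. The event that $\omega$ is regular of dimension $p$ is therefore a Borel condition on $Y$.

On that event, take the first certificate in the list with $\Delta_\omega(0)\ne0$. Lemma B.2 gives
$$(V_wh)(0)=\frac{b^w_\omega(0)}{\Delta_\omega(0)^{|w|+1}}.\tag{5}$$
By the Leibniz rule, $\alpha_w$ is a fixed smooth function of $((V_{w'}h)(0))_{|w'|\le|w|}$ on the set $h(0)>0$. So $\alpha$ is a fixed Borel function of $Y$ on this event. This proves part 1. Part 2 follows by taking $B$ to be the whole space and then applying Lemma A.1.

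For part 3, note that $(b_\omega1)(0)$ is a fixed polynomial in the $(V_wh)(0)$, and hence a function of $\alpha(\omega)$. By part 1, the individuals of dimension $p$ contribute equally to $\bar c$ in both populations. Subtract these contributions. What remains are two finite measures on types of dimension at most $p-1$ with the same $\bar c$. The argument from (4) onward applies unchanged to finite measures. Downward induction identifies the law of $\alpha$, and Lemma A.1 concludes. ∎

### B.3 Proof of Theorem 3.2

Let $\mathfrak l$ be the ideal generated by $e_1,\dots,e_m$ in the free Lie algebra on $e_0,\dots,e_m$. For $u\in\mathfrak l$, write $u_\omega=X_u+g_u$, with $X_u$ a vector field and $g_u$ a function. The $\partial_t$ components of the $V_a$ are constant, so $X_u$ has no $\partial_t$ component.

Fix a certificate. Let $\mathcal R$ consist of the expressions $\varphi$ for which some integer $k$ and multiplier $b$ satisfy $b_\omega=\Delta_\omega^k\varphi$ for every time-dependent system. This is an algebra. It is stable under each $V_a$ by (3), and $\Delta_\omega\varphi\in\mathcal R$ implies $\varphi\in\mathcal R$.

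Apply (2) in the $z$ variables. It gives
$$\Delta_\omega X_u=\sum_i\Delta_i(u)_\omega\,U_i,\tag{6}$$
where each $\Delta_i(u)$ is a multiplier. Consequently, $\Delta u-\sum_i\Delta_i(u)u_i$ has value $\Delta_\omega g_u$, and $g_u\in\mathcal R$.

For $u=[e_0,u_i]$ we have $g_u=U_ih$, so $U_ih\in\mathcal R$. Equation (6) then shows that $X_uh\in\mathcal R$ for every $u\in\mathfrak l$. The identity
$$X_uV_0^kh=V_0X_uV_0^{k-1}h-X_{[e_0,u]}V_0^{k-1}h$$
gives $X_uV_0^kh\in\mathcal R$ by induction on $k$. Taking $u=e_j$ and applying further fields, we obtain $V_wh\in\mathcal R$ for every word containing a nonzero letter.

As in Section B.2, the joint law of all multipliers at the origin is identified, and regularity is a Borel condition on them. On the regular event they determine these numbers $(V_wh)(0)$. The second assertion of Lemma A.1 concludes. ∎

### B.4 Proof of Theorem 3.3

For any certificate, $\Delta_\omega(0)$ is a polynomial in finitely many Taylor coefficients. It suffices to find one local system on which it is nonzero. For $p=m=1$, use the fading exposure example, which relies only on Lemma B.3 below.

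Let $m\ge2$ and put $D=\sum_kz_k\partial_k$. The projective vector fields $\partial_j$, $z_i\partial_j$, $z_iD$ span a Lie algebra $\mathfrak s\cong\mathfrak{sl}_{p+1}(\mathbb R)$. This algebra has two generators. For instance, take a traceless diagonal matrix whose differences $d_i-d_j$, $i\neq j$, are distinct, and the matrix with zero diagonal and ones elsewhere. Repeated brackets and a Vandermonde argument isolate every off-diagonal matrix unit.

Let $V_1,V_2$ generate $\mathfrak s$, set the other fields to zero, and take $h=1+z_1$. The image of the ideal $\mathfrak l$ of Section B.3 contains $\mathfrak s$. It also contains $[A_0,X]=Xh$ for $X\in\mathfrak s$, and hence the functions $1,z_1,\dots,z_p$. Since $[z_iD,z^\gamma]=|\gamma|z_iz^\gamma$, it contains all polynomial functions.

In particular, it contains the $(p+1)^2$ operators
$$1,\qquad\partial_j,\qquad z_i\partial_j,\qquad z_i(1-D).\tag{7}$$
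They preserve the space of affine functions and restrict to a basis of its endomorphisms. By Theorem A.4 and Lemma B.1, $F_{p+1}$ evaluated on two copies of (7) is multiplication by a nonzero constant.

Now replace the argument $1$ in the first block by a polynomial $g$. Choose $g$ to vanish to order $2(p+1)^2$ at $0$, and to agree with $1$ to that order at another point. The result is multiplication by a polynomial $\phi$ that vanishes at the first point but not at the second. Thus a multiplier has a nonconstant polynomial value on this system.

Commutators with the $\partial_j$ turn $\phi$ into a nonconstant affine function. Commutators with the $z_i\partial_j$ then give nonzero multiples of each $z_i$. So there are multipliers with values $z_1,\dots,z_p$, and covariate Lie polynomials with values $\partial_1,\dots,\partial_p$. Their certificate has value $1$. Part 1 follows because the zero set of a nonzero polynomial is Lebesgue-null.

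All arguments of $F_{p+1}$ were taken from $\mathfrak l$. On a time-dependent system they differentiate only in $z$, so Lemma B.1 applies at each fixed $t$. The same certificate and example, with $V_0=\partial_t$, prove the time-dependent assertion.

For part 2, observe that $\Delta_\omega(0)$ is invariant under changes of coordinates. In both examples $d\log h(0)\ne0$, so we can choose local coordinates in which $\log h$ is affine.

The Taylor polynomials of order $k_0$ of the functions $\tanh(w^\top z+b)$ span all polynomials of that degree. To see this, suppose that $\sum_{|\gamma|\le k_0}d_\gamma\partial^\gamma|_0$ annihilates them all. Then $\sum_\gamma d_\gamma w^\gamma\tanh^{(|\gamma|)}(b)=0$ for all $w,b$. Choosing $b$ where none of these derivatives vanishes gives $d_\gamma=0$.

A network of the stated width can therefore match the Taylor coefficients of the example. So $\Delta_\omega(0)$ is a nonzero analytic function of the weights, and its zero set is null. ∎

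### B.5 Proof of Theorem 3.4

For a triple $a=(a_1,a_2,a_3)$ of operators $a_i=f_i\partial+g_i$ on an interval, define
$$P(a)=\det(f_i,f_i',g_i')_{i\le3},\qquad W(a)=\det(f_i,f_i',f_i'')_{i\le3},\qquad P^*=W-P.$$

**Lemma B.3.** There is a constant $c_0\ne0$ such that, for all triples $a,\tilde a$,
$$F_2(1,a;1,\tilde a)+F_2(1,\tilde a;1,a)=c_0\big(P(a)P^*(\tilde a)+P(\tilde a)P^*(a)\big).$$

*Proof.* By translation it suffices to work at $0$. In the weight count of Lemma B.1, only blocks of total weight zero contribute to $(F_21)(0)$. Such a block containing $1$ is either $\{1,\partial,z\partial,z\}$ or $\{1,\partial,z\partial,z^2\partial\}$. Hence $F_2(1,a;1,\tilde a)$ is a fixed bilinear form in $(P,W)(a)$ and $(P,W)(\tilde a)$. Let $Q$ be its quadratic form.

Test it on $a=(\partial,z\partial,z^2\partial+2\kappa z)$, for which $(P,W)=(2\kappa,2)$ at $0$.

- If $\kappa=0$, every term of $F_2$ is a nonempty product of vector fields and annihilates $1$. So $Q(0,2)=0$.
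- If $\kappa=1$, alternation lets us replace the triple by $(\partial,\partial\circ z,\partial\circ z^2)$. The formal adjoint of every term then annihilates $1$. A multiplication operator is its own adjoint, so $Q(2,2)=0$.
- If $\kappa=-1/2$, we recover (7) up to a sign. So $Q(-1,2)\ne0$.

Thus $Q=c_0P(W-P)$ with $c_0\ne0$. Polarization gives the claim. ∎

Suppose now that $V_1(0)\ne0$, after relabelling, and that $\omega$ is not regular. For every multiplier $b$ and $k\ge1$, the function $V_1^kb_\omega$ is the value of a certificate and vanishes at $0$. By analyticity, every $b_\omega$ is constant.

Let $\mathfrak g$ be the Lie algebra generated by $1,A_0,\dots,A_m$, and write its elements as $a=f_a\partial+g_a$. Evaluating $P$ and $P^*$ at $z$ defines linear forms $P_z,P_z^*$ on $\Lambda^3\mathfrak g$. By Lemma B.3, the quadratic form $P_zP_z^*$ does not depend on $z$.

**Neither $P$ nor $P^*$ vanishes identically.** By analyticity, both are nonzero at some point, so the quadratic form is nonzero. Its zero set is a union of at most two hyperplanes, and $\ker P_z$ must be one of them. There is thus an infinite subset $Z$ of a compact subinterval on which the forms $P_z$ are nonzero and proportional.

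The form $P_z$ is the pullback of the determinant by $j_z:a\mapsto(f_a,f_a',g_a')(z)$. Hence $j_z$ is onto, and its kernel is $\{a:P_z(a,\cdot,\cdot)=0\}$. This subspace has codimension three and is the same for all $z\in Z$. Its elements satisfy $f_a=g_a'=0$ on $Z$, so they are constants. Therefore $\dim\mathfrak g\le4$, which is (III).

In the remaining cases, if all $f_a$ are constant multiples of one function, then (I) holds with $b=0$. Otherwise, choose $a_1,a_2\in\mathfrak g$ and a subinterval on which $f_{[a_1,a_2]}=f_{a_1}f_{a_2}'-f_{a_2}f_{a_1}'$ does not vanish.

**$P$ vanishes identically.** On this subinterval there are analytic functions $\mu,\nu$ with $g_a'=\mu f_a+\nu f_a'$ for $a=a_1,a_2$. Since $P(a_1,a_2,a)=0$, this holds for every $a\in\mathfrak g$. Put $\chi_a=g_a-\nu f_a$. Then
$$\chi_a'=(\mu-\nu')f_a,\qquad\chi_{[a,b]}=f_ag_b'-f_bg_a'-\nu(f_af_b'-f_bf_a')=0.$$
Applying the first identity to $[a_1,a_2]$ gives $\mu=\nu'$. Thus every $\chi_a$ is constant.

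Write $f_j,\chi_j$ for the quantities attached to $A_j$. Then $\nu f_j=-\chi_j$ for $j\ge1$, and $\nu f_0=-h-\chi_0$. As $h$ is nonconstant, $\nu\not\equiv0$, and so $\chi_1\ne0$. We obtain
$$f_j=\frac{\chi_j}{\chi_1}f_1,\qquad f_0=\frac{h+\chi_0}{\chi_1}f_1.$$
These identities extend to $\mathcal O$ by analyticity. This is (I).

**$P^*$ vanishes identically.** The map $f\partial+g\mapsto f\partial+f'-g$ is minus the formal adjoint. It preserves brackets and exchanges $P$ and $P^*$. The preceding argument provides $\nu$ such that $f_a'-g_a-\nu f_a=\chi_a$ is constant for every $a$.

Choose $y$ with $dy=e^{-\int\nu}dz$. In this coordinate the vector field of $a$ has component $\tilde f_a=e^{-\int\nu}f_a$, and
$$d\tilde f_a/dy=f_a'-\nu f_a=g_a+\chi_a.$$
The covariate fields are therefore affine, and $h+d\tilde f_0/dy$ is constant. This is (II). ∎

### B.6 Proof of Theorem 3.5

Constants $C$ may change from line to line. They never depend on $n$, on word lengths or polynomial degrees, or on the population in $\mathcal P$.

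**Lemma B.4.** For $n\ge3$ and every word $w$ of length $1\le K\le\log_2n$, there is an estimator with
$$\big(\mathbb E|\hat c(w)-\bar c(w)|^2\big)^{1/2}\le n^{-1/2}(C\log n)^{5K}.$$

*Proof.* Put $J=\lceil\log_2n\rceil$ and $\eta=\rho/(2K)$. Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,\eta]$. Define $\psi=\sum_{j\le J}\ell_j'(0)\ell_j$ on this interval, and $\psi=0$ elsewhere. Then $\int\psi q=q'(0)$ for every polynomial $q$ of degree at most $J$. Since $|\ell_j'(0)|=\sqrt{2j+1}\,j(j+1)\eta^{-3/2}$,
$$\|\psi\|_1\le\|\psi\|_2\le(J+1)^3\eta^{-3/2}\le C(\log n)^{9/2}.$$

For a random slope $v$, let $\xi_0(v)=1$ and $\xi_j(v)=v^j/\mathbb E[(v^j)^2]$. By symmetry, $\mathbb E[\xi_a(v)v^b]=\mathbf 1_{a=b}$. For $w=a_1\cdots a_K$, let $\hat c(w)$ be the sample mean of
$$\mathbf 1_{T>s_1+\dots+s_K}\prod_{k=1}^K\xi_{a_k}(v_k)\,e^{s_k}\psi(s_k),$$
where $(s_k,v_k)$ are the individual's durations and slopes. This variable is observable: it vanishes unless the first $K$ changes of slope occur before $T\wedge\tau$. Its second moment is at most $C^K\|\psi\|_2^{2K}$. Its mean is
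$$\mathbb E\Big[\prod_k\xi_{a_k}(v_k)\int_{[0,\eta]^K}H(s,v)\prod_k\psi(s_k)\,ds\Big].$$

For $s\in[0,\eta]^K$, Lemma A.2 shows that $\zeta\mapsto H(\zeta s,v)$ is holomorphic and uniformly bounded on $|\zeta|<2$. Hence $H$ differs from its Taylor polynomial of total degree $J$ by at most $C2^{-J}$ on this cube. As $J\ge K$, the kernel maps that polynomial to $\partial_{s_1}\cdots\partial_{s_K}H(0,v)$. By (1), averaging this derivative against the $\xi_{a_k}$ gives $\bar c(w)$.

The bias is therefore at most $C^K2^{-J}\|\psi\|_1^K$. Together with the second moment bound, this proves the lemma. ∎

**Upper bound.** We use moment matching, as in Kong & Valiant (2017) and Wu & Yang (2020). Let
$$Y=\big(\Delta_\omega(0),\ (b^w_\omega(0))_{|w|\le N}\big)\in\mathbb R^d,$$
and let $\nu$ be its law. For some fixed $R$, it is supported on the compact set
$$\mathcal K=\{y\in[-R,R]^d:\ |y_\Delta|\ge\delta,\ y_\varnothing/y_\Delta\ge e^{-M}\}.$$
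By (5), $\alpha_N=\Psi(Y)$ for a fixed map $\Psi$ that is smooth near $\mathcal K$, and hence Lipschitz on $\mathcal K$.

Let $\ell$ bound the degrees of these $d$ multipliers. By (4), each moment $\mathbb EY^\gamma$ with $|\gamma|\le k$ is a linear combination of the $\bar c(w)$ with $|w|\le\ell k$. Its coefficients have absolute sum at most $C^k$. Let $\hat m_\gamma$ be the same combination of the $\hat c(w)$, with $\hat c(\varnothing)=1$.

Take $k=\lfloor c_1\log n/\log\log n\rfloor$. For small enough $c_1>0$ and large $n$, Lemma B.4 gives
$$\mathbb E\max_{|\gamma|\le k}|\hat m_\gamma-\mathbb EY^\gamma|\le(k+1)^dC^kn^{-1/2}(C\log n)^{5\ell k}\le n^{-1/4}.$$
Choose a probability measure $\hat\nu$ on $\mathcal K$ that minimizes $\max_{|\gamma|\le k}|\hat m_\gamma-\int y^\gamma d\hat\nu|$ to within $1/n$. Choosing it from a countable dense family ensures measurability. Then
$$\mathbb E\max_{|\gamma|\le k}\Big|\int y^\gamma\,d(\hat\nu-\nu)\Big|\le3n^{-1/4}.$$

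By Jackson's theorem, every 1-Lipschitz function on $[-R,R]^d$ that vanishes at $0$ is uniformly within $C/k$ of a polynomial of degree at most $k$. This polynomial is bounded by $C$ on the cube. Expanding it in products of Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^k$. Kantorovich duality now yields
$$\mathbb E\,\mathcal W_1(\hat\nu,\nu)\le C/k+C^kn^{-1/4}=O(1/k).$$
The image of $\hat\nu$ under $\Psi$ attains the stated rate.

**Lower bound.** We use two mixing laws with matching moments. The same rate arises in this way for Poisson mixtures (Miao et al., 2024).

Start from the type in the statement and replace $h$ by $\theta h$, with $\theta\in[1-\varepsilon,1]$. For small fixed $\varepsilon$, continuity shows that every mixture of these types belongs to $\mathcal P$.

For $i\in\{0,1\}$, let $\pi_i$ be the law of
$$\theta=1-\frac\varepsilon2+\frac\varepsilon2\cos\frac{\pi j}{k+1},$$
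where $j$ is uniform among the integers in $\{0,\dots,2k+1\}$ of parity $i$. Both grids integrate trigonometric polynomials of degree at most $k$ exactly. So $\pi_0$ and $\pi_1$ share their first $k$ moments.

The atoms of $\pi_0$ with angle in $[\pi/4,3\pi/4]$ carry mass bounded below and lie at distance at least $c/k$ from the support of $\pi_1$. Since $\alpha_\varnothing=\log h(0)+\log\theta$, the two target laws satisfy $\mathcal W_1(\mu_N^0,\mu_N^1)\ge c/k$.

Let $\Lambda$ be the cumulative hazard of the starting type. By compactness of $\mathcal X$, there is $B$ with $\Lambda(x,\tau)<B$ for all $x$. We can generate $T$ as the time at which $\Lambda(x,\cdot)$ reaches a variable $Z$ that is exponential with rate $\theta$. The observation is then a function of $(x,T_c,Z\wedge B)$.

Under $\pi_i$, the variable $Z$ has density $q_i(y)=\int\theta e^{-\theta y}\,d\pi_i(\theta)$. The matching moments give, for $y\le B$,
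$$|q_0(y)-q_1(y)|\le\sum_{j\ge k}\frac{B^j}{j!}\le\frac{e^BB^k}{k!}.$$
The total variation distance between the two laws of the sample is thus at most $nBe^BB^k/k!$. For $k=\lceil2\log n/\log\log n\rceil$, this is at most $1/2$ for large $n$. Le Cam's two-point inequality gives a risk of at least $\mathcal W_1(\mu_N^0,\mu_N^1)/4$, which is of the required order. ∎
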